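\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\pr}{pr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Recognizing a ResNet with one-neuron hidden layers is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU ResNet with $d$ channels and one neuron per block can approximate every integrable function on $\R^d$ in the $L^1$ norm. We ask which functions it computes exactly, and at what depth. For every fixed $d\ge4$, we prove that no algorithm decides whether a given ReLU network is equal to such a ResNet. This remains true under the promise that the target, with values in $[0,1]$, is either computed exactly or at uniform distance at least $1/4$ from every such ResNet. As a consequence, some functions that take $n$ blocks with $d+1$ channels can also be computed with $d$ channels, but only at a depth that outgrows every computable function of $n$, even if a constant error is allowed.
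\end{abstract}

\section{Introduction}
A standard way to compare two neural architectures is to ask what it costs for one to reproduce the functions of the other. For fully connected ReLU networks, much is known about this cost. Removing layers can require exponentially more neurons \cite{eldan,telgarsky}. Reducing the width is cheaper: there are polynomial lower bounds \cite{lu}, and a wide network can be approximated by a narrow one with polynomially more parameters \cite{vardi}. Once the width falls to the input dimension $d$, however, some targets are out of reach at any depth \cite{lu,hanin,johnson}.

Residual networks \cite{he} behave differently at this critical width. Lin and Jegelka \cite{lin} showed that a ResNet with $d$ channels and a single neuron in each block approximates every function in $L^1(\R^d)$. Their construction passes through trapezoid functions, and its depth is proportional to the number of grid cells of a piecewise constant target. It gives up control on thin regions between the cells, so it does not tell us which piecewise linear functions the architecture actually contains. This suggests the following question:

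\begin{quote}
\textit{Given a ReLU network on $\R^d$, can we tell whether it equals a ResNet with one neuron per block, and if it does, how many blocks are needed?}
\end{quote}

The closest earlier result is due to Liu, Liang and Chen \cite{liu}: with one additional channel, one-neuron ResNets represent every continuous piecewise linear function on a cube, so there is nothing to decide. Without the additional channel, Kong and Chaudhuri \cite{kong} represent linear maps exactly by invertible blocks, and study which densities such blocks can transform into each other. Recent papers bound the number of channels needed for universality \cite{zhou} and give topological or weight-dependent limitations of narrow networks \cite{ren,kuehn}. To our knowledge, the recognition problem has not been considered, and all previous quantitative tradeoffs between width and depth for ReLU networks have elementary growth.

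\textbf{Contributions.} We show that the recognition problem is equivalent to the halting problem in every fixed dimension $d\ge4$, with a constant gap in the uniform norm between positive and negative instances. We deduce that removing one channel can increase the required depth by more than any computable function, for targets that remain exactly representable. The lower bounds allow arbitrary real weights. Encoding word problems in topology goes back to Markov \cite{markov}, and deriving noncomputable lower bounds from such encodings is a method of Nabutovsky \cite{nabutovsky}. What is new here is that membership in this class of networks encodes a word problem.

We use the architecture of \cite{lin}. A \emph{block} is a map
\[
B(x)=x+v\,[u\cdot x+b]_+,\qquad u,v\in\R^d,\quad b\in\R,
\]
where $[s]_+=\max(s,0)$. A \emph{ResNet} is a function $R=\mathcal L\circ B_N\circ\dots\circ B_1$ with $\mathcal L:\R^d\to\R$ linear. A ResNet \emph{with an extra channel} is a function $x\mapsto R(x,0)$, where $R$ is a ResNet on $\R^{d+1}$. A block is \emph{invertible} if $1+u\cdot v>0$, \emph{degenerate} if $1+u\cdot v=0$, and a \emph{fold} if $1+u\cdot v<0$.

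\section{A motivating example}\label{sec:example}
Write $x=(y,t)\in\R^{d-1}\times\R$. The fold $t\mapsto t+2[-t]_+=|t|$ is what allows a ResNet to enclose a bounded region. For example, two folds produce the diamond $\{|x_1|+|x_2|<1\}$. The diamond is mirror symmetric, and up to a change of coordinates this is unavoidable. Call a homeomorphism $\sigma$ of $\R^d$ a \emph{mirror} if it reverses orientation and $\sigma\circ\sigma=\mathrm{Id}$.

\begin{prop}\label{prop:mirror}
Let $R$ be a ResNet without degenerate blocks, and let $W$ be a bounded connected component of $\{R>c\}$. There is a mirror $\sigma$ such that $\sigma(W)=W$ and $R\circ\sigma=R$ on $W$.
\end{prop}

The proof is in Appendix~\ref{app:mirror}. We now describe trapezoid functions whose symmetry is hard to detect. Set
\[
p_1=x_1,\qquad p_k=|p_{k-1}|+|x_k|-3^{d-k+1}\quad(2\le k\le d),\qquad p=p_d .
\]
The set $\{p=0\}$ is a torus $\T^{d-1}$, and $\Omega=\{|p|<1\}$ is a shell around it (Lemma~\ref{lem:shell}). We cut a cavity out of this shell along a finite simplicial complex $L\subset\Omega$.

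Let $\dist$ denote the $\ell_1$ distance, and put $N_s(L)=\{\dist(\cdot,L)\le s\}$. A radius $r>0$ is \emph{admissible} for $L$ if $N_{4r}(L)\subset\Omega$ and any simplices of $L$ that are all at distance at most $4r$ from one point have a common vertex. All sufficiently small radii are admissible. With $\clip(s)=\min(1,[s]_+)$, define
\begin{equation}\label{eq:target}
f_{L,r}(x)=\clip\min\Big\{2-|p(x)|,\ \frac{\dist(x,L)}{r}-1\Big\}.
\end{equation}
This function vanishes near $L$, equals one on $\Omega\setminus N_{2r}(L)$, and is supported in the interior of the cube
\[
Q=[-3^d,3^d]^d .
\]

Call $L$ \emph{flat} if it lies in $\{t=0\}$. We will see that $f_{L,r}$ is a ResNet when $L$ is flat, and that invertible blocks can move a cavity around inside the shell. In dimension at least four, a contractible loop can always be moved to a flat position. A suitable noncontractible loop, on the other hand, destroys every mirror symmetry. Recognizing a ResNet therefore involves recognizing a contractible loop.

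\section{Undecidability theorem}
We state the result and derive it from three propositions, which are proved in the appendix. All Turing machines are run on the empty input.

\begin{thm}[\textbf{Recognition of ResNet}]\label{thm:main}
Let $d\ge4$. There is an algorithm that converts a Turing machine $P$ into a ReLU network with rational weights, computing a function $f_P:\R^d\to[0,1]$ supported in $Q$, such that:
\begin{enumerate}[label=(\alph*)]
\item if $P$ halts, then $f_P=R$ on all of $\R^d$ for some ResNet $R$;
\item if $P$ does not halt, then $\max_Q|f_P-R|\ge1/4$ for every ResNet $R$.
\end{enumerate}
\end{thm}

For fixed $N$, the existence of a ResNet with $N$ blocks equal to a given rational ReLU network is a first-order sentence over the reals. It is therefore decidable \cite{tarski}. Searching over $N$ shows that the representable networks form a computably enumerable set. By the theorem, recognition is many-one equivalent to the halting problem, whether equality is required on $\R^d$ or only on $Q$.

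\paragraph{Outline of the proof.} The target has a fixed cavity $K$, whose complement has an unsolvable word problem, and a further cavity along a loop $\gamma$ that depends on $P$. If $P$ halts, then $\gamma$ is contractible. We move it to a flat position, fold the space, and flatten the remaining half of $K$. If $P$ does not halt, then $\gamma$ forces any approximate symmetry to preserve the orientation of the torus, which is incompatible with Proposition~\ref{prop:mirror}.

\paragraph{Construction of the target.} A \emph{linear isotopy} of a complex is a continuous motion of its vertices such that the induced simplexwise linear map is an embedding at every time.

\begin{prop}[\textbf{Moving a cavity}]\label{prop:move}
Let $r,r'$ be admissible for complexes $L,L'\subset\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $L$ is flat, then $f_{L,r}$ is a ResNet.
\item If $L$ and $L'$ have subdivisions that are linearly isotopic in $\Omega$, then $f_{L',r'}=f_{L,r}\circ\Phi$ for a finite composition $\Phi$ of invertible blocks.
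\end{enumerate}
\end{prop}

Fix an open ball $D$ centered on $\{t=0\}$ with $\overline D\subset\Omega$.

\begin{prop}[\textbf{The fixed cavity}]\label{prop:cavity}
For $d\ge4$ there is a finite $(d-2)$-dimensional complex $K^+\subset D\cap\{t\ge0\}$ with rational vertices and the following properties. Let $K$ be the union of $K^+$ and its reflection in $\{t=0\}$.
\begin{enumerate}[label=(\alph*)]
\item $K^+$ is linearly isotopic in $D$ to a flat complex.
\item Every component of $K$ has first Betti number at least $d-1$.
\item From $P$ one can compute a word $w_P$ in finitely many fixed elements of $\Gamma=\pi_1(D\setminus K)$, such that $w_P=1$ in $\Gamma$ if and only if $P$ halts.
\end{enumerate}
\end{prop}

Van Kampen's theorem, applied along $\partial D$, gives
\[
\pi_1(\Omega\setminus K)=A*\Gamma,\qquad A=\pi_1(\Omega)=\Z^{d-1}.
\]
Let $e_1,\dots,e_{d-1}$ be a basis of $A$. Let $a_1,\dots,a_q$, with $q=4(d-1)$, list the vectors
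\[
10^je_j,\quad 2\cdot10^je_j,\quad 3\cdot10^je_j,\quad -6\cdot10^je_j\qquad(1\le j\le d-1).
\]
They sum to zero and span $\mathbb Q^{d-1}$. Their \emph{contents}, meaning the greatest common divisors of their coordinates, are pairwise distinct. With $w=w_P$, set
\begin{equation}\label{eq:word}
\omega=a_1\,w\,a_2\,w^{-1}\,a_3\,w\,a_4\,w^{-1}\cdots a_{q-1}\,w\,a_q\,w^{-1}\ \in A*\Gamma .
\end{equation}

Represent each $e_j$, and each fixed element in Proposition~\ref{prop:cavity}(c), by a rational polygonal loop in $\Omega\setminus K$, using a common base point. Concatenate these loops according to \eqref{eq:word}. A small generic rational perturbation of the vertices gives an embedded polygon $\gamma\subset\Omega\setminus K$ in the free homotopy class of $\omega$. Choose a rational radius $r$ admissible for $K\cup\gamma$, and define
\[
f_P=f_{K\cup\gamma,r}.
\]
The perturbation and the radius can be found by search, since smallness, embeddedness and admissibility are decidable. The $\ell_1$ distance to a rational simplex is a maximum of finitely many computable rational affine functions. Hence \eqref{eq:target} yields a rational ReLU network for $f_P$.

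\begin{prop}[\textbf{No approximate mirror}]\label{prop:rigid}
If $w_P\ne1$, then no mirror $\sigma$ satisfies $|f_P(\sigma x)-f_P(x)|<1/2$ for all $x\in\R^d$.
\end{prop}

\paragraph{Proof of the theorem when $P$ halts.} Here $w=1$, so $\omega=1$. Let $\gamma_0$ be the boundary of a small flat triangle in $\Omega\setminus\overline D$. Then $\gamma$ is homotopic to $\gamma_0$ in $\Omega\setminus K$.

Inscribing sufficiently fine polygons in the homotopy joins subdivisions of $\gamma$ and $\gamma_0$ by a path of $m$-gons in $\Omega\setminus K$, for some $m$. Such polygons form an open subset of $(\R^d)^m$. The nonembedded ones form a closed semialgebraic subset of codimension at least $d-2\ge2$, so the path can be chosen to avoid them. Thus $K\cup\gamma$ and $K\cup\gamma_0$ have linearly isotopic subdivisions.

Let $r'$ be sufficiently small. By Propositions~\ref{prop:move} and \ref{prop:cavity}(a), $f_{K^+\cup\gamma_0,r'}$ is a ResNet. Adding one fold shows that
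\[
f_{K\cup\gamma_0,r'}(y,t)=f_{K^+\cup\gamma_0,r'}(y,|t|)
\]
is a ResNet. By Proposition~\ref{prop:move}(b), so is $f_P$. \qed

\paragraph{Proof of the theorem when $P$ does not halt.} Write $f=f_P$ and suppose that $\max_Q|f-R|<1/4$. After a small perturbation of the weights, $R$ has no degenerate blocks.

By Lemmas~\ref{lem:shell} and \ref{lem:distance}, the set $\{f\ge1/2\}$ is a deformation retract of $\{|p|<2\}\setminus(K\cup\gamma)$. It is connected, because $K\cup\gamma$ has codimension two. Let $W$ be the component of $\{R>1/4\}$ containing it. Since $R<1/4$ on $\partial Q$, we have $W\subset Q$.

Take the mirror $\sigma$ from Proposition~\ref{prop:mirror}. If $x\in W$, then $R(\sigma x)=R(x)$ gives $|f(\sigma x)-f(x)|<1/2$. If $x\notin W$, then $\sigma x\notin W$, so both $f(x)$ and $f(\sigma x)$ lie in $[0,1/2)$. This contradicts Proposition~\ref{prop:rigid}. \qed

\paragraph{Number of neurons/layers.} With an extra channel $z$, all these targets are easy to compute. First set $z=2-|p(x)|$. For each simplex $\Delta$ of $K\cup\gamma$, replace $z$ by $\min\{z,\dist(x,\Delta)/r-1\}$. Finally, clip $z$. By Proposition~\ref{prop:basic}, each step takes a number of blocks bounded in terms of $d$. The total depth is $O(|w_P|+1)$, whether or not $P$ halts. Without the extra channel, no computable bound holds.

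\begin{cor}[\textbf{The cost of one channel}]\label{cor:depth}
Let $d\ge4$ and let $\varphi:\N\to\N$ be computable. For every sufficiently large $n$, there is a function $f:\R^d\to[0,1]$ such that:
\begin{enumerate}[label=(\alph*)]
\item $f$ is computed exactly by at most $n$ blocks with an extra channel;
\item $f$ is computed exactly by a ResNet without an extra channel;
\item every ResNet $R$ without an extra channel satisfying $\max_Q|f-R|<1/4$ has more than $\varphi(n)$ blocks.
\end{enumerate}
\end{cor}

\begin{proof}
We may assume that $\varphi$ is nondecreasing. Use binary Turing machines. Choose a computable, strictly increasing function $n(k)$ that bounds the depth of the extra-channel network for $f_P$ whenever $P$ has $k$ states.

Call a $k$-state machine \emph{certified} if some ResNet with at most $\varphi(n(k+1))$ blocks satisfies $\max_Q|f_P-R|<1/4$. This property is decidable \cite{tarski}, and certified machines halt by Theorem~\ref{thm:main}(b). Therefore the longest running time $T(k)$ of a certified $k$-state machine, taken to be zero if there is none, is computable.

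The longest running time of a halting $k$-state machine eventually exceeds every computable function \cite{rado}. For all large $k$, some halting $k$-state machine $P$ is thus not certified. Its target $f_P$ satisfies (a)--(c) whenever $n(k)\le n<n(k+1)$.
\end{proof}

\section{Discussion and concluding remarks}
We have shown that a simple universal architecture has an undecidable class of exactly representable functions. We close with some comments on the scope of the result.

\paragraph{Why does the norm matter?} Every $f_P$ can be approximated in $L^1$ at a computable depth, by the construction of \cite{lin}. If $P$ does not halt, each of these approximations still makes an error of at least $1/4$ somewhere. If $P$ halts, the error can be removed entirely, but no computable bound tells us how many layers to try. We do not claim that the constant $1/4$ is optimal.

\paragraph{Where is the depth spent?} Our exact representation uses only five noninvertible blocks: three folds, and two degenerate blocks for clipping. All the growth in Corollary~\ref{cor:depth} is taken up by invertible blocks that move one loop.

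\paragraph{ResNet vs fully connected networks.} Consider a fully connected network of width $d$ with activations $s\mapsto[s]_+-a[-s]_+$, for arbitrary real $a$. These include the absolute value. Applying such an activation to one coordinate is a block. After a small perturbation the affine layers are invertible, and they can be moved to the output by conjugating the blocks. A network with $N$ layers then becomes a ResNet with at most $dN+1$ blocks. Our lower bounds therefore apply to these networks too.

\paragraph{Lower dimensions and wider blocks.} We do not treat $d\le3$. The construction needs a domain with an unsolvable word problem, and it needs homotopic loops to be isotopic. Both ingredients first become available in dimension four. We also leave open the case of two or more neurons per block, to which the proof of Proposition~\ref{prop:mirror} does not extend.

\begin{thebibliography}{99}
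\bibitem{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{gompf} R.~Gompf and A.~Stipsicz. \emph{4-Manifolds and Kirby Calculus}. AMS, 1999.
\bibitem{grove} K.~Grove and K.~Shiohama. A generalized sphere theorem. \emph{Ann. of Math.} 106, 1977.
\bibitem{hanin} B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
\bibitem{he} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.
\bibitem{johnson} J.~Johnson. Deep, skinny neural networks are not universal approximators. \emph{ICLR}, 2019.
\bibitem{kong} Z.~Kong and K.~Chaudhuri. The expressive power of a class of normalizing flow models. \emph{AISTATS}, 2020.
\bibitem{kuehn} C.~Kuehn, S.-V.~Kuntz and T.~W\"ohrer. Universal approximation constraints of narrow ResNets: the tunnel effect. arXiv:2603.28591, 2026.
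\bibitem{lin} H.~Lin and S.~Jegelka. ResNet with one-neuron hidden layers is a universal approximator. \emph{NeurIPS}, 2018.
\bibitem{liu} C.~Liu, E.~Liang and M.~Chen. Characterizing ResNet's universal approximation capability. \emph{ICML}, 2024.
\bibitem{lu} Z.~Lu, H.~Pu, F.~Wang, Z.~Hu and L.~Wang. The expressive power of neural networks: a view from the width. \emph{NeurIPS}, 2017.
\bibitem{lyndon} R.~Lyndon and P.~Schupp. \emph{Combinatorial Group Theory}. Springer, 1977.
\bibitem{markov} A.~A.~Markov. Insolubility of the problem of homeomorphy. \emph{Proc. ICM}, 1958.
\bibitem{mihailova} K.~A.~Mihailova. The occurrence problem for direct products of groups. \emph{Dokl. Akad. Nauk SSSR} 119, 1958.
\bibitem{munkres} J.~Munkres. \emph{Elementary Differential Topology}. Princeton University Press, 1966.
\bibitem{nabutovsky} A.~Nabutovsky. Non-recursive functions, knots ``with thick ropes'', and self-clenching ``thick'' hyperspheres. \emph{Comm. Pure Appl. Math.} 48, 1995.
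\bibitem{rado} T.~Rad\'o. On non-computable functions. \emph{Bell System Tech. J.} 41, 1962.
\bibitem{ren} J.~Ren and L.-H.~Lim. Low-dimensional topology of deep neural networks. arXiv:2606.31856, 2026.
\bibitem{rotman} J.~Rotman. \emph{An Introduction to the Theory of Groups}, fourth edition. Springer, 1995.
\bibitem{simon} J.~Simon. Wirtinger approximations and the knot groups of $F^n$ in $S^{n+2}$. \emph{Pacific J. Math.} 90, 1980.
\bibitem{tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{vardi} G.~Vardi, G.~Yehudai and O.~Shamir. Width is less important than depth in ReLU neural networks. \emph{COLT}, 2022.
\bibitem{zhou} Q.~Zhou, X.~Zhou and X.-S.~Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.
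\end{thebibliography}

\appendix

\section{Notations and preliminaries}
A function is \emph{PL} if it is continuous and affine on each cell of a finite hyperplane arrangement. Its \emph{size} is the least number of hyperplanes needed.

Translations are blocks. Conjugating a block by an affine bijection gives a block. The inverse of an invertible block is the block with $v$ replaced by $-v/(1+u\cdot v)$. Finally, if $1+u\cdot v>0$, the linear map $x\mapsto x+(u\cdot x)v$ is the composition of the invertible blocks $x+v[u\cdot x]_+$ and $x-v[-u\cdot x]_+$, as observed in \cite{kong}.

The next proposition extends the one-dimensional operations of \cite{lin}. Part (a) is closely related to the representation theorem of \cite{liu}.

\begin{prop}[\textbf{Basic operations}]\label{prop:basic}
Let $g(y)$ and $h(y,t)$ be PL. Each of the following updates, with $y$ unchanged, is a finite composition of blocks on $\R^d$:
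\begin{enumerate}[label=(\alph*)]
\item \textbf{Shear:} $t\mapsto t+g(y)$.
\item \textbf{Hinge along a graph:} $t\mapsto t+a[t-g(y)]_+$, for any $a\in\R$.
\item \textbf{Monotone update:} $t\mapsto h(y,t)$, if $h$ is strictly increasing in $t$.
\end{enumerate}
The blocks are invertible, except for one block in (b) when $a\le-1$. Their number is bounded in terms of $d$ and the size of $g$ or $h$.
\end{prop}

\begin{proof}
We use induction on $d$. For $d=1$, (a) is a translation. For $d>1$, choose $\epsilon>0$ so small that the update $y_{d-1}\mapsto y_{d-1}+\epsilon g(y)$ is strictly increasing in $y_{d-1}$. By (c) in dimension $d-1$, it is a composition $\phi$ of invertible blocks, which we let act trivially on $t$. Now subtract $y_{d-1}/\epsilon$ from $t$, apply $\phi$, add the new value of $y_{d-1}/\epsilon$ to $t$, and apply $\phi^{-1}$. This realizes (a).

Conjugating the block $t\mapsto t+a[t]_+$ by a shear gives (b).

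For (c), let $t=\ell_i(y)$, $1\le i\le m$, be the nonvertical hyperplanes of an arrangement for $h$, adding one if there are none. For $I\subset\{1,\dots,m\}$, put
\[
C_I=\{(y,t):\ t>\ell_i(y)\text{ for }i\in I,\quad t<\ell_i(y)\text{ for }i\notin I\}.
\]
Two affine pieces that meet along a vertical hyperplane have the same slope in $t$. Hence $\partial_th$ is a positive constant on each nonempty $C_I$.

List all subsets $I_0=\emptyset,I_1,\dots,I_n$ by nondecreasing cardinality. Let $s_k$ be the slope on $C_{I_k}$, with $s_k=1$ if the cell is empty. Define
\[
g_1=\min_i\ell_i,\qquad g_{k+1}=g_k+\Big[\min_{i\notin I_k}\ell_i-\max_{i\in I_k}\ell_i\Big]_+\quad(1\le k<n).
\]
A vertical line meets the cells in order of increasing cardinality, and the bracket is the length of its intersection with $C_{I_k}$. Thus $C_{I_k}=\{g_k<t<g_{k+1}\}$, where $g_0=-\infty$ and $g_{n+1}=+\infty$.

Start from $h_0=s_0t$ and use (b) to form, for $k=1,\dots,n$,
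\[
h_k=h_{k-1}+\Big(\frac{s_k}{s_{k-1}}-1\Big)\big[h_{k-1}-h_{k-1}(y,g_k(y))\big]_+ .
\]
Step $k$ changes the slope above $g_k$ from $s_{k-1}$ to $s_k$, and changes nothing below $g_k$. So $h-h_n$ depends only on $y$, and a last shear gives $h$.

In each case, the number of steps and the sizes of the auxiliary functions are bounded in terms of $d$ and the initial size.
\end{proof}

\section{Moving a cavity}
We first record the shape of the level sets in \eqref{eq:target}.

\begin{lem}\label{lem:shell}
The set $\{|p|<3\}$ lies in the interior of $Q$ and is homeomorphic to $\T^{d-1}\times(-3,3)$, with $p$ as the second coordinate. For $|c|<3$, the set $\{p\le c\}$ is the product of $\T^{d-2}$ and a closed disc, and $\{p\ge c\}$ is connected.
\end{lem}

\begin{proof}
Put $c_k=3^{d-k+1}$. We show by induction that $\{|p_k|<c_k\}\subset\R^k$ is $\T^{k-1}\times(-c_k,c_k)$, with second coordinate $p_k$. This is clear for $k=1$. For $k>1$ we have
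\[
\{|p_k|<c_k\}=\{0<|p_{k-1}|+|x_k|<2c_k\},\qquad 2c_k<c_{k-1}.
\]
This set is therefore the product of $\T^{k-2}$ and a punctured diamond in the $(p_{k-1},x_k)$-plane, which completes the induction. The same description bounds the coordinates and identifies $\{p\le c\}$. The last claim follows from the Jordan--Brouwer theorem.
\end{proof}

The next lemma is a polyhedral version of the deformation argument for distance functions \cite{grove}.

\begin{lem}\label{lem:distance}
Let $r$ be admissible for $L$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\dist(x_0,L)<4r$, there are a neighborhood $U$ of $x_0$, a vector $v$ and $\kappa>0$ such that $\partial_v\dist(\cdot,L')\ge\kappa$ on $U$, for every $L'$ obtained by a sufficiently small motion of the vertices of $L$.
\item The set $\{0<\dist(\cdot,L)<4r\}$ is homeomorphic to the product of a level set and $(0,4r)$, with the distance as second coordinate.
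\item The inclusion $L\subset N_s(L)$ is a homotopy equivalence for $0<s<4r$.
\end{enumerate}
\end{lem}

\begin{proof}
The simplices nearest to $x_0$ have a common vertex $z$. Put $v=x_0-z$. For $x$ near $x_0$ and $L'$ near $L$, only these simplices can be nearest. The distance $\psi$ to any one of them is convex, so
\[
\psi(x+\lambda v)-\psi(x)\ge\lambda\big(\psi(x)-\psi(x-v)\big)\qquad(\lambda\ge0).
\]
The last factor equals $\dist(x_0,L)>0$ when $x=x_0$ and $L'=L$, and it varies continuously. This gives (a).

Patching these directions with a smooth partition of unity gives a vector field along which the distance increases at a locally uniform positive rate. The set between any two levels in $(0,4r)$ is compact, so each flow line crosses each level exactly once. This gives (b).

By admissibility, the simplices of $L$ and their $s$-neighborhoods are convex covers with the same nerve. The nerve lemma gives (c).
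\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:move}]
(a) Since $L$ is flat, $f_{L,r}(y,t)=\clip\min\{g_1,g_2\}(y,|t|)$, where
\[
g_1=\min\Big\{2+p(y,0)+t,\ \frac{\dist((y,0),L)+t}{r}-1\Big\},\qquad g_2=2-p(y,0)-t .
\]
On each vertical line, $g_1$ strictly increases, $g_2$ strictly decreases, and they cross once. Their common value $m(y)$ at the crossing is PL. The PL function
\[
h=\min\{g_1-m,0\}+\max\{m-g_2,0\}
\]
is strictly increasing in $t$, and $\min\{g_1,g_2\}=m-|h|$. Apply in turn the updates
\[
t\mapsto|t|,\qquad t\mapsto h(y,t),\qquad t\mapsto-|t|,\qquad t\mapsto t+m(y),\qquad t\mapsto\clip(t),
\]
and output $t$. By Proposition~\ref{prop:basic}, this is a ResNet.

(b) Call two functions \emph{equivalent} if they differ by precomposition with invertible blocks. This is an equivalence relation. Decreasing a radius preserves admissibility, subdivision does not change the distance, and one small radius is admissible throughout a given linear isotopy. It therefore suffices to show that $f_{L,r}$ and $f_{L',r'}$ are equivalent whenever $(L',r')$ is a sufficiently small perturbation of $(L,r)$.

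Put $\rho=\dist(\cdot,L)/r$, $\rho'=\dist(\cdot,L')/r'$ and $S=\{1/2\le\rho\le5/2\}$. By compactness and Lemma~\ref{lem:distance}(a), there are open boxes $U_1,\dots,U_n\subset\Omega$, vectors $v_i$, and PL functions $\beta_i\ge0$ compactly supported in $U_i$, such that
\[
\sum_i\beta_i\ge1\ \text{ on }S,\qquad \partial_{v_i}\rho\ge1\ \text{ and }\ \partial_{v_i}\rho'\ge1\ \text{ on }U_i
\]
for all small perturbations. Fix $\epsilon>0$ with $\epsilon\sum_j|\partial_{v_i}\beta_j|\le1/2$ for every $i$. Take the perturbation so small that $|\rho'-\rho|\le\epsilon$ on $S$, that $\rho'<1$ where $\rho<1/2$, and that $\rho'>2$ where $\rho>5/2$. Define the PL functions
\[
b_i=\epsilon(\beta_1+\dots+\beta_i),\qquad \rho_i=\operatorname{median}(\rho-b_i,\ \rho',\ \rho+b_i)\qquad(0\le i\le n).
\]
Then $\rho_0=\rho$. The function $\rho_n$ equals $\rho'$ on $S$ and lies between $\rho$ and $\rho'$ everywhere. Hence $\clip(\rho_n-1)=\clip(\rho'-1)$.

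The functions $\rho_{i-1}$ and $\rho_i$ agree outside a compact subset of $U_i$. Both increase at rate at least $1/2$ along $v_i$ in $U_i$. On each chord of $U_i$ parallel to $v_i$, they are thus increasing bijections onto the same interval. Solving
\[
\rho_i=\rho_{i-1}\circ\Phi_i
\]
along these chords defines a PL homeomorphism $\Phi_i$, equal to the identity outside $U_i$. In coordinates where $v_i$ is vertical, it is a monotone update. By Proposition~\ref{prop:basic}(c), it is a composition of invertible blocks.

Let $\Phi=\Phi_1\circ\dots\circ\Phi_n$, so that $\rho_n=\rho\circ\Phi$. Since $\Phi$ is the identity outside $\Omega$, it preserves the function $\clip(2-|p|)$. Therefore $f_{L',r'}=f_{L,r}\circ\Phi$.
\end{proof}

\section{The fixed cavity}
We prove Proposition~\ref{prop:cavity} by combining Mihailova's subgroup \cite{mihailova} with the classical ribbon realization of Wirtinger presentations; see \cite{simon} and \cite[Section~6.2]{gompf}.

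\paragraph{The group.} By the Novikov--Boone theorem \cite[Chapter~12]{rotman}, there are a finitely presented group $G$ and a computable map $P\mapsto z_P$ to words in its generators, such that $z_P=1$ in $G$ exactly when $P$ halts. Let $F$ be the free group on those generators. The subgroup
\[
H=\{(z,z')\in F\times F:\ z=z'\text{ in }G\}
\]
is generated by the pairs $(g,g)$, for generators $g$, and $(z,1)$, for defining relators $z$. Let $\Gamma^+$ be the HNN extension of $F\times F$ by a letter $s$ commuting with these finitely many elements. By Britton's lemma \cite[Chapter~IV]{lyndon}, the commutator
\[
w_P=[s,(z_P,1)]
\]
is trivial exactly when $(z_P,1)\in H$, that is, exactly when $P$ halts.

The group $\Gamma^+$ has generators $\xi_1,\dots,\xi_m$ and finitely many relations, each of the form $[\xi_i,\eta]=1$ for a word $\eta$. Adding relations with $\eta$ empty, we arrange that at least $d-1$ relations are assigned to each index $i$.

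\paragraph{The ribbon.} In $\R^{d-1}$, take oriented round $(d-3)$-spheres $O_1,\dots,O_m$ lying in disjoint balls. The fundamental group of their complement is free on their meridians, which we name $\xi_1,\dots,\xi_m$. For each relation $[\xi_i,\eta]=1$, attach a band, the product of an interval and a $(d-3)$-disc, to $O_i$ along its two end discs. Choose its core to follow $\eta$ and its attachment to respect orientation. Since $d-1\ge3$, the bands can be embedded disjointly.

Define $E\subset\{t\ge0\}$ by its horizontal slices:
\begin{itemize}
\item at $t=2$, the round discs bounded by the spheres;
\item for $1<t<2$, the spheres;
\item at $t=1$, the spheres together with the bands;
\item for $0\le t<1$, the result of surgery on the spheres along the bands.
\end{itemize}
After rounding corners, $E$ is a smooth compact $(d-2)$-manifold meeting $\{t=0\}$ orthogonally in its boundary. Each component has one $0$-handle, at least $d-1$ handles of index one, and no other handles.

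We compute the group of the complement from the top down, by van Kampen's theorem. Above $t=1$ it is free on the $\xi_i$. Passing a band kills the loop that runs along one side of the band, around one end, back along the other side and around the other end. This loop identifies the two end meridians, transported along the core. By the choice of orientation, the relation is $\xi_i=\eta\xi_i\eta^{-1}$. Hence
\[
\pi_1(\{t\ge0\}\setminus E)=\Gamma^+ .
\]

\paragraph{Flattening.} The manifold $E$ also embeds in $\{t=0\}$: place the $0$-handles disjointly, join them by disjoint arcs, and thicken the arcs. This embedding is smoothly isotopic in $\R^d$ to the original one, with the boundary free to move.

To see this, first match the $0$-handles by the disc theorem. Their complement is simply connected, so the two systems of core arcs are homotopic relative to their ends. Since $d\ge4$, they are isotopic by general position. The thickening of an arc is determined up to isotopy by a path of $(d-3)$-frames in its normal space $\R^{d-1}$, with fixed ends. The Stiefel manifold of these frames is simply connected, so the thickenings can be matched as well. After scaling and a horizontal translation, the whole isotopy lies in $D$.

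\paragraph{Triangulation.} On sufficiently fine smooth triangulations with uniformly nondegenerate simplices, linear interpolation of a smooth embedding is piecewise $C^1$ close to it and is again an embedding \cite[Sections~8--9]{munkres}. By compactness, one triangulation works throughout our isotopy. Interpolation thus gives a linear isotopy in $D$ from a complex $K^+$ to a flat complex. Perturb the vertices of $K^+$ to rational points, keeping the boundary vertices in $\{t=0\}$.

The displacement taking $E$ to $K^+$ has arbitrarily small Lipschitz constant, and its last coordinate vanishes on $\partial E$. Extend that coordinate by zero on $\{t=0\}$, and then extend all coordinates to $\R^d$ with small Lipschitz constant. Adding the identity gives a homeomorphism that preserves the half-space and takes $E$ to $K^+$. So $\pi_1(\{t\ge0\}\setminus K^+)=\Gamma^+$.

Finally, the fold $(y,t)\mapsto(y,|t|)$ retracts each component of $K$ onto a component of $K^+$, which proves (b). It also retracts $\R^d\setminus K$ onto $\{t\ge0\}\setminus K^+$. Thus $\Gamma^+$ embeds in $\pi_1(\R^d\setminus K)=\Gamma$, which proves (c). \qed

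\section{A loop that breaks the symmetry}
We prove Proposition~\ref{prop:rigid}. Write $f=f_P$, assume $w\ne1$, and suppose that a mirror $\sigma$ satisfies $|f\circ\sigma-f|<1/2$. Extend both maps to $S^d=\R^d\cup\{\infty\}$ by $\sigma(\infty)=\infty$ and $f(\infty)=0$.

\paragraph{Step 1: the action on the cavities.} Put
\[
Z^0=\{f=0\},\qquad Z^1=\{f\le1/2\},\qquad Z^2=\{f<1\}.
\]
Then $\sigma Z^0\subset Z^1$ and $\sigma Z^1\subset Z^2$. By Lemmas~\ref{lem:shell} and \ref{lem:distance}, the inclusions $Z^0\subset Z^1\subset Z^2$ are homotopy equivalences. The components $Z^k_i$ of $Z^k$ are:
\begin{itemize}
\item the outside of the shell, which contains $\infty$;
\item the inside of the shell, with first Betti number $d-2\ge2$;
\item a neighborhood of $\gamma$, with first Betti number $1$;
\item neighborhoods of the components of $K$, with first Betti numbers at least $d-1$.
\end{itemize}
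The composition $Z^0\xrightarrow{\sigma}Z^1\xrightarrow{\sigma}Z^2$ is the inclusion. So the first map is injective on rational homology, and by equality of dimensions it is bijective. It therefore induces a permutation $\tau$ of the components that preserves Betti numbers, with
\[
\sigma Z_i^0\subset Z^1_{\tau(i)},\qquad \sigma Z_i^1\subset Z^2_{\tau(i)} .
\]
The outside is fixed because it contains $\infty$. The inside and the component of $\gamma$ are then fixed because of their Betti numbers.

The three sets $Z^k_\gamma$ are homotopy circles, and $Z^0_\gamma\xrightarrow{\sigma}Z^1_\gamma\xrightarrow{\sigma}Z^2_\gamma$ has degree one. Hence $\sigma\gamma$ is homotopic in $Z^1_\gamma$ to $\gamma$ or its reverse.

\paragraph{Step 2: the action on the fundamental group.} For a $\tau$-invariant set $I$ of components, put
\[
Y_I^k=S^d\setminus\bigcup_{i\in I}Z_i^k\qquad(k=0,1).
\]
We have $\sigma Y_I^1\subset Y_I^0$, since $\sigma x\in Z_i^0$ implies $x\in Z^1_{\tau(i)}$.

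If $I$ consists of all components except that of $\gamma$, both sets include into $\{|p|<2\}\setminus K$ as homotopy equivalences. Thus $\sigma$ induces an endomorphism $\alpha$ of $A*\Gamma$, defined up to conjugation. If $I$ consists of the inside and the outside, the sets are $\{|p|<3/2\}$ and $\{|p|<2\}$. Here $\sigma$ induces an integer matrix $M$ acting on $A$. Let $\pr:A*\Gamma\to A$ be the projection that kills $\Gamma$. Naturality and Step~1 give
\begin{equation}\label{eq:alpha}
\pr\circ\,\alpha=M\circ\pr,\qquad \alpha(\omega)\text{ is conjugate to }\omega^{\pm1}.
\end{equation}

We claim that $\det M=-1$. Orient the torus $\Sigma=\{p=0\}$ so that it has winding number one around the points of $\{p<0\}$. Take a point $z$ with $p(z)\le-2$. By Step~1, $p(\sigma z)\le-3/2$, so $\Sigma$ winds once around $\sigma z$. Since $\sigma$ reverses orientation, $\sigma\Sigma$ has winding number $-1$ around $z$. On the other hand, $\sigma\Sigma$ is homologous to $(\det M)\Sigma$ in $\{|p|<2\}$, and this set avoids $z$. The claim follows.

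\paragraph{Step 3: the loop forces $M=\mathrm{Id}$.} Since $M$ is invertible, \eqref{eq:alpha} shows that $\alpha(A)\cong\Z^{d-1}$. By the Kurosh subgroup theorem \cite[Chapter~IV]{lyndon}, a noncyclic abelian subgroup of a free product is conjugate into a factor. The factor cannot be $\Gamma$, because $\pr(\alpha(A))=A$. After conjugating $\alpha$, we may thus assume that $\alpha(a)=Ma$ for all $a\in A$.

We have $\pr(\alpha(w))=0$. If $\alpha(w)$ belonged to $A$, it would be trivial, and then $\alpha(\omega)$ would be trivial because the $a_i$ sum to zero. This contradicts \eqref{eq:alpha}, since \eqref{eq:word} is a nonempty reduced word. Hence
\[
\alpha(w)=b\,\widetilde w\,c,
\]
where $b,c\in A$ and the reduced word $\widetilde w$ begins and ends with nontrivial syllables from $\Gamma$. As $A$ is abelian,
\[
b^{-1}\alpha(\omega)\,b=(Ma_1)\,\widetilde w\,(Ma_2)\,\widetilde w^{-1}\cdots(Ma_{q-1})\,\widetilde w\,(Ma_q)\,\widetilde w^{-1}.
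\]
This word is cyclically reduced.

In a free product, conjugate cyclically reduced words of length at least two differ by a cyclic permutation of their syllables \cite[Chapter~IV]{lyndon}. Comparing lengths shows that $\widetilde w$ is a single syllable. It follows that $(Ma_1,\dots,Ma_q)$ is a cyclic rotation of
\[
(a_1,\dots,a_q)\qquad\text{or}\qquad(-a_q,\dots,-a_1).
\]
The unimodular matrix $M$ preserves contents, and the contents of the $a_i$ are distinct. Since $q\ge3$, the reversed order is impossible, and the rotation must be trivial. Thus $Ma_i=a_i$ for every $i$. These vectors span $\mathbb Q^{d-1}$, so $M=\mathrm{Id}$, contradicting $\det M=-1$. \qed

\section{Proof of Proposition~\ref{prop:mirror}}\label{app:mirror}
We use induction on the number of blocks. For a linear function, $\{R>c\}$ has no bounded component, so there is nothing to prove. Otherwise write $R=R'\circ B$, where $B(x)=x+v[\ell(x)]_+$ and $\ell(x)=u\cdot x+b$.

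If $B$ is invertible, then $B(W)$ is a bounded component of $\{R'>c\}$. Induction gives a mirror $\sigma'$ for it, and $B^{-1}\circ\sigma'\circ B$ is the required mirror for $W$.

Suppose that $B$ is a fold. The affine bijection $\Lambda(x)=x+\ell(x)v$ reverses orientation, fixes $\{\ell=0\}$ pointwise, and exchanges its two sides. Define
\[
\sigma_0=\Lambda\ \text{ on }\{\ell\ge0\},\qquad \sigma_0=\Lambda^{-1}\ \text{ on }\{\ell\le0\}.
\]
This is a mirror with $B\circ\sigma_0=B$. It therefore preserves $R$ and permutes the components of $\{R>c\}$. There are three cases.
\begin{itemize}
\item If $W$ meets $\{\ell=0\}$, then $\sigma_0(W)=W$, and we take $\sigma=\sigma_0$.
\item If $W\subset\{\ell<0\}$, then $R=R'$ on $\overline W$. In particular $R'=c$ on $\partial W$, so $W$ is a component of $\{R'>c\}$. Induction applies.
\item If $W\subset\{\ell>0\}$, apply the previous case to $\sigma_0(W)$ and conjugate the resulting mirror by $\sigma_0$. \qed
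\end{itemize}

\end{document}
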